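# A Greedy Approximation for Connected Domination in Multiplex Networks with Tight Bounds for Large Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Connected domination is the classical covering problem whose natural potential function is not submodular. In this paper, we ask for a smallest node set that is a connected dominating set in each of the $k$ connected layers of a multiplex network with maximum node degree $\delta$. For every fixed $\varepsilon>0$, we design a deterministic greedy algorithm with ratio $(1+\varepsilon)\max\{k,\ln\delta\}+O_\varepsilon(1)$. To first order, therefore, $\ln\delta$ layers admit the same ratio as a single layer. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and letting $\delta\to\infty$, we prove that the leading constant is optimal when $k\le\delta^{o(1)}$, and that the order of the ratio is optimal when $k\le\delta^{1/2-\varepsilon}$. Under the same assumption, the best ratio of a randomized algorithm is $\delta^{1/2\pm o(1)}$ when $\sqrt\delta\le k\le\exp(\delta^{o(1)})$.

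**Index Terms**— Connected dominating set, Multiplex network, Submodular cover, Approximation algorithm, Inapproximability

## 1 Introduction

A multiplex network $G=(G_1,\dots,G_k)$ consists of $k$ graphs, called layers, on one set $V$ of $n\ge2$ nodes. Throughout, every layer is connected and has maximum degree at most $\delta$. We write $N_i[D]$ for the closed neighborhood of $D$ in $G_i$. Minimum Connected Dominating Set in Multiplex Networks (MCDSM for short) asks for one smallest backbone that serves all layers, more formally,

$$\min_{D\subseteq V}\{|D| : N_i[D]=V \text{ and } G_i[D]\text{ is connected},\ i\in\{1,\dots,k\}\}.$$

Zhang and Zhong [1] cover several approximately submodular functions by applying the classical greedy algorithm (CGA) to their sum. Their bound consists of a logarithmic term plus a term proportional to the sum of the submodularity gaps. Their application to multiplex networks is ordinary domination, where all gaps vanish and the ratio is $1+\ln(k\delta+k)$, as also follows from Wolsey's theorem [2].

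Requiring connectivity makes the gaps positive and raises two questions. Must the ratio now grow linearly with the number of layers? If so, must this cost be added to the logarithmic term? For large degree, we show that the answers are yes and no, respectively.

The closest earlier results fall into three groups.

(i): One layer. Guha and Khuller [3] and Ruan et al. [4] obtain ratio $\ln\delta+O(1)$. Du et al. [5] analyze a greedy algorithm that adds several nodes per step by cutting an optimal solution into small pieces, an idea that we use. Chlebík and Chlebíková [6] show that the leading term $\ln\delta$ is optimal unless $\mathrm P=\mathrm{NP}$.

(ii): Several layers. Caro and Yuster [7] bound the size of common connected dominating sets in terms of the minimum degree. Among edge selection problems, a common spanning subgraph can be approximated with a ratio logarithmic in the number of layers [8], whereas temporal Steiner network has hardness linear in the number of demands [9]. For MCDSM, we know of no earlier guarantee beyond the trivial ratio $\delta+1$ and the ratio $k(\ln\delta+O(1))$ obtained by solving the layers separately. We know of no lower bound that charges for connectivity in several layers.

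(iii): Sparse Label Cover. Manurangsi [10] obtains hardness $\Omega(d/\log d)$ for Min-Rep of degree $d$ by random sparsification and a union bound over multilabelings. Lee and Manurangsi [11] show, for Max 2-CSP, that starting from a much smaller soundness removes such logarithmic losses. Our reduction combines these two ideas with the games of Minzer and Zheng [12].

The contributions of this paper are as follows.

- Design a greedy algorithm for MCDSM with ratio $(1+\varepsilon)\max\{k,\ln\delta\}+O_\varepsilon(1)$, for every fixed $\varepsilon>0$. It weights the layers geometrically, so that the same nodes pay for domination and for connectivity. It also handles additional integer-valued submodular constraints.
- Prove that, for large $\delta$, ratio $(1-\varepsilon-2\log_\delta k)k$ cannot be achieved unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Together with [6], this makes the greedy ratio asymptotically optimal for $k\le\delta^{o(1)}$.
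- Give a randomized algorithm with expected ratio $O(\sqrt\delta\ln 2k)$. Thus the linear growth in $k$ ends at $k=\delta^{1/2+o(1)}$.

## 2 Preliminaries

A function $f:2^V\to\mathbb Z_{\ge0}$ is normalized if $f(\emptyset)=0$. It is submodular if the marginal gain $\Delta_vf(S)=f(S\cup\{v\})-f(S)$ does not increase as $S\subseteq V\setminus\{v\}$ grows. CGA repeatedly adds a node of largest marginal gain. We consider the following generalization of MCDSM.

**Definition 1.** (*Multiply Connected Submodular Cover*). We are given a multiplex network and a value oracle for a normalized, non-decreasing, submodular function $f:2^V\to\mathbb Z_{\ge0}$, such that every $S$ with $f(S)=f(V)$ dominates every layer. The problem is

$$\min_{S\subseteq V}\{|S| : f(S)=f(V)\text{ and }G_i[S]\text{ is connected},\ i\in\{1,\dots,k\}\}.$$

Remarks:

- (i) MCDSM is the case $f(S)=\sum_{i}|N_i[S]|$.
- (ii) We write $opt$ for the optimal value and put $\alpha=\max_{v}f(\{v\})$. Submodularity gives $f(V)\le\alpha\cdot opt$.

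Let $\kappa_i(S)$ be the number of components of $G_i[S]$. We first record a standard fact.

**Lemma 1.** *If $S$ dominates every layer, then*

- (i) *adding nodes to $S$ increases no $\kappa_i$, and*
- (ii) *$S$ can be made connected in every layer, in polynomial time, by adding at most $2\sum_i(\kappa_i(S)-1)$ nodes.*

*Proof.* (i) An added node has a neighbor in $S$ in every layer.

(ii) Suppose that $\kappa_i(S)\ge2$, and let $C$ be a component of $G_i[S]$. The nonempty sets $N_i[C]$ and $N_i[S\setminus C]$ cover $V$. Since $G_i$ is connected, they intersect or are joined by an edge. Hence adding one or two nodes reduces $\kappa_i$. By (i), we may repeat this step in any order of layers. $\square$

Next, we cut a set into small pieces with little overlap.

**Lemma 2.** *Let $\pi$ be a partial map without fixed points from a finite set $O$ to itself, and let $s\ge1$ be an integer. There are nonempty sets $P_1,\dots,P_m$ with union $O$ such that*

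- (i) *$|P_j|\le3s+1$ for all $j$, and $\sum_j|P_j|\le(1+1/s)|O|$,*
- (ii) *every pair $\{v,\pi(v)\}$ is contained in some $P_j$, and*
- (iii) *an element that belongs to no such pair lies in exactly one $P_j$.*

*Proof.* Consider the graph on $O$ with edges $\{v,\pi(v)\}$. Each component with at most $3s+1$ nodes becomes one piece.

A component with $N>3s+1$ nodes has $e$ edges, where $3s<e\le N$. Take a spanning tree, and attach each remaining edge to it with one end replaced by a new copy of that end. This gives a tree with $e$ edges, which we root arbitrarily.

While the tree has more than $3s$ edges, choose a deepest node with at least $s$ edges below it. Each branch at this node, including the edge to the child, has at most $s$ edges. We can therefore split off branches with between $s$ and $2s-1$ edges in total, and more than $s$ edges remain.

In the end, the edges are partitioned into at most $e/s$ subtrees, each with at most $3s$ edges. Their node sets have total size at most $e+e/s\le(1+1/s)N$. Replacing the copies by their originals gives the pieces. $\square$

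## 3 Greedy approximation algorithm

Fix an integer $s\ge1$, and put

$$\eta=\frac1s,\qquad \beta=(1+\eta)(1+2\eta),\qquad \gamma=\frac{\eta}{18k^2},\qquad \ell=1+\ln\frac k\gamma .$$

The algorithm tries every $g\in\{1,\dots,n\}$ as a guess for $opt$. It starts from a small seed $A\subseteq V$. Let

$$W(A)=\bigcap_{i=1}^kN_i[A].$$

Adding a node of $W(A)$ to a superset of $A$ creates no new component in any layer. We want $W(A)$ to contain almost all of an unknown optimal solution. The usual weight-doubling method (see [13]) provides a list of candidates.

**Lemma 3.** *Given $g$, one can compute in polynomial time a list $\mathcal A_g$ of seeds of size at most $\ell g$ with the following property. If $g=opt$, then each node lies outside $W(A)$ for at most a $3\gamma$ fraction of the seeds $A$ in the list.*

*Proof.* Give every node weight $y(v)=1$, and perform $L=\lceil\gamma^{-1}\ln n\rceil$ rounds. In each round, run CGA from the empty set on the coverage function $A\mapsto\sum_iy(N_i[A])$, stopping after $\lceil g\ln(k/\gamma)\rceil$ steps if it has not finished. Append the result $A$ to the list, and double the weight of every node outside $W(A)$.

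If $g=opt$, some $g$ nodes attain the maximum $k\,y(V)$. Each greedy step therefore removes at least a $1/g$ fraction of the deficit, and the final deficit is at most $\gamma\,y(V)$. Hence $y(V\setminus W(A))\le\gamma\,y(V)$, and a round multiplies the total weight by at most $1+\gamma$. If the weight of a node is doubled $j$ times, then

$$2^j\le n(1+\gamma)^L\le e^{2\gamma L},$$

so $j\le3\gamma L$. $\square$

Fix $g$ and $A$, and write $W=W(A)$. Define the cost of a set $P$ by

$$c(P)=|P|+2k|P\setminus W|.$$

The second term pays for reconnecting the nodes outside $W$. A nonempty set $P\subseteq V$ is *admissible* if $|P|\le3s+1$ and $c(P)\le2g$.

For $S\supseteq A$, let $p_i(S)$ be the number of components of $G_i[S]$ that meet $A$, and let

$$z_i(S)=\max\{0,\ p_i(S)-1-\lfloor g/k\rfloor\},\qquad u(S)=f(V)-f(S).$$

Our potential function is $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1(S)=\frac1g\sum_{i=1}^k(1+\eta)^iz_i(S),\qquad \Phi_2(S)=\left(\frac{k\,u(S)}g\right)^{\eta}.$$

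All these functions are non-increasing in $S$. The weights and the exponent are chosen so that both terms can be reduced at the same relative rate. The number of selected nodes then depends on the larger of the two initial values.

**Algorithm 1** Weighted greedy algorithm (WGA)

Input: A multiplex network $G$ and a function $f$ as in Definition 1

Output: A set $S$ with $f(S)=f(V)$ that is connected in every layer

```
1: for each g in {1,...,n} and each seed A listed for g by Lemma 3 do
2:    S ← A;
3:    while Φ(S) > 1 and some admissible set decreases Φ do
4:       P ← an admissible set maximizing (Φ(S) − Φ(S ∪ P)) / c(P);
5:       S ← S ∪ P;
6:    end while
7:    add nodes of positive marginal gain until f(S) = f(V);
8:    make S connected in every layer by Lemma 1, and record S;
9: end for
10: return the smallest recorded set.
```

For the analysis, let $g=opt$. Fix an optimal solution $O$ and a rooted spanning tree $T_i$ of each $G_i[O]$. For $v\in O$, put $d(v)=1+\sum_i\deg_{T_i}(v)$, so that $\sum_{v\in O}d(v)\le3kg$. By Lemma 3 and averaging, some seed satisfies

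$$\sum_{v\in O\setminus W}d(v)\le9\gamma kg=\frac{\eta g}{2k}.\tag{1}$$

Fix such a seed. In particular, $2k|O\setminus W|\le\eta g$ and $c(O)\le2g$.

**Lemma 4.** *For every $S\supseteq A$, there is an admissible set $P$ such that*

$$\Phi(S)-\Phi(S\cup P)\ge\frac{\eta\,c(P)}{\beta g}\,\Phi(S).$$

*Proof.* First consider one layer $i$. For $a\in A$, let $[a]$ be the component of $G_i[S]$ containing $a$. For every $v\in O$ with $N_i[v]\cap A\ne\emptyset$, choose a node $a_i(v)\in N_i[v]\cap A$. Form a multigraph $H_i$ on the $p_i(S)$ components $[a]$, with two kinds of links.

- For every such $v$ and every $a\in N_i[v]\cap A$, a *star link* joins $[a_i(v)]$ to $[a]$. Its support is $\{v\}$.
- For every $v\in O\cap W$ whose parent $v'$ in $T_i$ lies in $W$, a *tree link* joins $[a_i(v)]$ to $[a_i(v')]$. Its support is $\{v,v'\}$, and its owner is $v$.

If $P$ contains the support of a link, then the two ends of that link lie in one component of $G_i[S\cup P]$.

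Delete from $T_i$ all edges with an end outside $W$. By (1), at most $\lfloor g/k\rfloor+1$ subtrees remain. Each of them is a single node or is contained in $W$. Hence, for each subtree $Q$, all $[a]$ with $a\in A\cap N_i[Q]$ lie in one component of $H_i$. Since $O$ dominates $G_i$, every $a\in A$ belongs to some $N_i[Q]$. Thus $H_i$ has at most $\lfloor g/k\rfloor+1$ components, and it contains a forest $F_i$ with exactly $z_i(S)$ links.

If $P$ contains the supports of $j$ links of $F_i$, then $p_i(S\cup P)\le p_i(S)-j$, because these links contain no cycle. As $j\le z_i(S)$, it follows that

$$z_i(S)-z_i(S\cup P)\ge j.\tag{2}$$

Now we combine the layers. Give each link of $F_i$ weight $(1+\eta)^i/g$, so that the total weight of all forests is $\Phi_1(S)$. Keep all their star links. Among their tree links with a given owner, keep only the heaviest. A node owns at most one tree link per layer, and

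$$\sum_{h\le i}(1+\eta)^h\le\frac{1+\eta}{\eta}(1+\eta)^i .$$

The kept links therefore have total weight at least $\frac\eta{1+\eta}\Phi_1(S)$.

If $v$ owns a kept tree link with support $\{v,v'\}$, put $\pi(v)=v'$. Let $P_1,\dots,P_m$ be the pieces given by Lemma 2. They are admissible, since $c(P_j)\le c(O)\le2g$. The support of every kept link lies in some piece, so (2) yields

$$\sum_j\bigl(\Phi_1(S)-\Phi_1(S\cup P_j)\bigr)\ge\frac\eta{1+\eta}\Phi_1(S).\tag{3}$$

The pieces cover $O$, so submodularity gives

$$\sum_j\bigl(u(S)-u(S\cup P_j)\bigr)\ge f(S\cup O)-f(S)=u(S).$$

By concavity, $a^\eta-b^\eta\ge\eta a^{\eta-1}(a-b)$ whenever $a>0$ and $0\le b\le a$. Hence

$$\sum_j\bigl(\Phi_2(S)-\Phi_2(S\cup P_j)\bigr)\ge\eta\,\Phi_2(S),\tag{4}$$

which also holds when $u(S)=0$.

Finally, by Lemma 2(iii), each node of $O\setminus W$ lies in exactly one piece. Thus

$$\sum_jc(P_j)\le(1+\eta)g+2k|O\setminus W|\le(1+2\eta)g.\tag{5}$$

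By (3), (4) and (5), some piece decreases $\Phi$ by at least $\eta\Phi(S)/(\beta g)$ per unit of cost. $\square$

**Theorem 1.** *For every fixed $\varepsilon>0$, WGA with $s=\lceil10/\varepsilon\rceil$ runs in polynomial time and approximates Multiply Connected Submodular Cover within*

$$(1+\varepsilon)\max\{k,\ln\alpha\}+O_\varepsilon(1).$$

*Here $k$ may be part of the input.*

*Proof.* There are $n^{O(s)}$ admissible sets, and each iteration of the while loop enlarges $S$. A comparison involves rationals and at most three $s$th roots of rationals, so it can be made exactly in polynomial time for fixed $s$. Line 7 succeeds by submodularity. Thus every recorded set is feasible.

Consider the run with $g=opt$ and the seed satisfying (1). Put $M=\max\{k,\ln\alpha\}$. Since $z_i(A)\le|A|\le\ell g$ and $u(A)\le\alpha g$, we have

$$\Phi(A)\le k\ell e^{\eta k}+(k\alpha)^\eta\le2k\ell e^{\eta M}.$$

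By Lemma 4, selecting $P$ multiplies $\Phi$ by at most $\exp(-\eta c(P)/(\beta g))$, and the loop ends only when $\Phi\le1$. The potential exceeds $1$ before the last selection, and that selection costs at most $2g$. The total cost of the selected sets is therefore at most

$$g\left(\beta M+\frac\beta\eta\ln(2k\ell)+2\right).\tag{6}$$

When the loop ends, $\Phi_1\le1$ gives $\sum_i(p_i(S)-1)\le2g$, and $\Phi_2\le1$ gives $u(S)\le g/k$. Since $f$ is integer-valued, line 7 adds at most $g/k$ nodes, of total cost at most $3g$. Let $S'$ be the resulting set.

A component of $G_i[S']$ that misses $A$ contains no node of $W$. Hence

$$\sum_i(\kappa_i(S')-1)\le2g+k|S'\setminus W|.$$

By Lemma 1, the recorded set has size at most $c(S')+4g$. Since $A\subseteq W$, we have $c(A)=|A|\le\ell g$. Together with (6), this bounds the ratio by

$$\beta M+\frac\beta\eta\ln(2k\ell)+\ell+9.$$

Here $\beta\le1+5\eta\le1+\varepsilon/2$. The remaining terms are $O_\varepsilon(\ln2k)$, which is at most $\varepsilon k/2+O_\varepsilon(1)$. $\square$

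We remark that for $k\le\ln\alpha$, Theorem 1 matches the leading term of Wolsey's ratio $1+\ln\alpha$ up to the factor $1+\varepsilon$, although Wolsey's problem has no connectivity constraint.

## 4 Inapproximability

A *projection game* consists of a bipartite graph of variables and a nonempty label set for each variable. Each edge carries a map from the labels of its left end to the labels of its right end. Two labels are *compatible* on an edge if the map sends the left one to the right one. The *value* of the game is the largest fraction of edges with compatible labels, over all assignments of one label to each variable.

We use the following result, with the quantifiers ordered as in the abstract of [12]. It matters that $\xi$ is chosen last.

**Proposition 1** (Minzer and Zheng [12])**.** *For every $\zeta>0$, every sufficiently large power of two $q$, and every $\xi>0$, it is NP-hard to distinguish projection games of value at least $1-\xi$ from those of value at most $q^{-(1-\zeta)}$, even with at most $q$ labels per variable.*

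**Theorem 2.** *For every $\varepsilon>0$ there is $\delta_0$ with the following property. Fix integers $\delta\ge\delta_0$ and $k\ge1$ such that*

$$t=(1-\varepsilon-2\log_\delta k)\,k>1.$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm, deterministic or randomized, approximates MCDSM within $t$ on networks with $k$ layers and maximum degree at most $\delta$.*

*Proof.* Put $\nu=\log_\delta k$. The assumption $t>1$ implies $\varepsilon<1$ and $\nu<1/2$. Let $r=\lceil34/\varepsilon\rceil$, let $q$ be the largest power of two with $(r+3)q\le\delta$, and put $\sigma=q^{-(1-1/r)}$.

Since $q>\delta/(2r+6)$, we can choose $\delta_0\ge10$, depending only on $\varepsilon$, so that Proposition 1 applies with $\zeta=1/r$ and

$$q\ge\sqrt\delta,\qquad 6r^4\sigma\le\delta^{-(1-3/r)}.\tag{7}$$

Take $\xi=1/(20kr)$, and consider a game with $m$ edges.

*Construction.* For each variable $x$ and each level $h\in\{0,\dots,r-1\}$, create $\deg(x)$ *cells*. There are $N=2mr$ cells in total. A cell of $x$ contains one node for each label of $x$, together with one *guard* node. In every layer, each cell is a clique, and its guard has no neighbor outside it.

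The remaining edges are generated independently in each layer, as follows.

1. Every cell of level $h\ge1$ independently draws a *link*. If the cell belongs to $x$, it chooses a uniformly random game edge $xy$ at $x$, and then a uniformly random cell of $y$ at level $h-1$.
2. If a cell receives more than $r$ links, all links that it receives are deleted.
3. For each surviving link, join the label nodes of its two cells that are compatible on the chosen game edge.
4. The surviving links form a forest on the cells, whose roots are the cells without an outgoing link. Connect the roots by a path of *free links*. A free link joins all label nodes of one cell to all label nodes of the other.

In each layer, the links form a spanning tree on the cells, and each link gives at least one edge. Thus the layer is connected. A cell meets at most $r+2$ links, so every node has degree at most $(r+3)q\le\delta$.

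A cell of $y$ below the top level receives, in one layer, an expected number of links equal to

$$\sum_{xy}\deg(x)\cdot\frac1{\deg(x)}\cdot\frac1{\deg(y)}=1,$$

where the sum is over the game edges at $y$. Given the destination of one draw, the probability that at least $r$ other links arrive there is therefore at most $1/r$. By Markov's inequality, with probability at least $0.9$,

$$\text{at most }10kN/r\text{ links are deleted in all layers together.}\tag{8}$$

We also note the distribution of the draw made by a uniformly random cell of level $h\ge1$. Its game edge and the direction along that edge are uniform. Given both, its two cells are independent and uniform among the cells of the two variables at levels $h$ and $h-1$.

*Completeness.* Suppose that an assignment satisfies at least a $1-\xi$ fraction of the game edges. Select the assigned label in every cell. The expected number of draws with a violated game edge is at most $\xi kN$. With probability at least $0.9$, there are at most $N/(2r)$ such draws. For each of them, select a compatible pair of label nodes in its two cells.

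The selected set meets every cell and contains an edge of every surviving or free link. It is therefore feasible, and

$$opt\le(1+1/r)N.\tag{9}$$

*Soundness.* Suppose that the value is at most $\sigma$, and put $\tau=t+\varepsilon k/2$. Then $1<\tau\le k\le q$.

Before the links are drawn, fix a set $\Lambda$ of at most $\tau N$ label nodes. Call a cell *heavy* if it contains more than $r^2k$ nodes of $\Lambda$. There are at most $N/r^2$ heavy cells. Call a draw a *hit* if neither of its cells is heavy and $\Lambda$ contains a compatible pair in these cells. This definition ignores the deletions, so distinct draws are hits independently.

Fix a level $h\ge1$ and a direction, say from left to right. Let each left variable choose a uniformly random cell of its own at level $h$, and let each right variable do so at level $h-1$. Each variable then takes a uniformly random label from the part of $\Lambda$ in its cell, or an arbitrary label if that part is empty.

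Let $\rho$ be the hit probability for the draw of a uniformly random cell of level $h$, conditioned on the fixed direction. The random assignment satisfies an expected fraction at least $\rho/(r^2k)^2$ of the game edges. Hence $\rho\le r^4k^2\sigma$. The other direction is symmetric. The total number $X$ of hits therefore satisfies

$$\mathbb EX\le r^4k^2\sigma\cdot kN.$$

Put $\theta=1-13/r\ge1/2$. The Chernoff bound $\Pr[X\ge a]\le(e\,\mathbb EX/a)^a$ and (7) give

$$\Pr[X\ge\theta kN]\le(6r^4k^2\sigma)^{\theta kN}\le\delta^{-(1-2\nu-3/r)\theta kN}\le\delta^{-(1-2\nu-16/r)kN}.$$

There are at most $qN$ label nodes, so the number of choices for $\Lambda$ is at most

$$(eq/\tau)^{\tau N}\le\delta^{\tau N}=\delta^{(1-2\nu-\varepsilon/2)kN}.$$

Since $\varepsilon/2\ge17/r$, the probability that some $\Lambda$ has at least $\theta kN$ hits is at most $\delta^{-kN/r}\le0.1$. Thus, with probability at least $0.8$, no such $\Lambda$ exists and (8) holds.

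Assume both events, and suppose that a feasible set $D$ has $|D|\le\tau N$. Let $\Lambda$ be its set of label nodes. The set $D$ meets every cell, because it dominates the guards. Since $D$ is connected in each layer and the links of that layer form a tree, $D$ contains an edge of every surviving link.

There are $(1-1/r)kN$ draws. At most $10kN/r$ of them are deleted, and at most $k(r+1)N/r^2\le2kN/r$ of the surviving ones meet a heavy cell. All other draws are hits. This gives at least $\theta kN$ hits, a contradiction. Hence

$$opt>\tau N.\tag{10}$$

Finally, $t(1+1/r)\le t+k/r\le\tau$. A $t$-approximation therefore distinguishes (9) from (10), which implies $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

## 5 Application

We now apply these results to MCDSM and to its resolving variant.

### 5.1 Minimum Connected Dominating Set in Multiplex Networks

The lower bound in Theorem 2 vanishes as $k$ approaches $\sqrt\delta$. We first show that the exponent $1/2$ reflects a real change in the problem. The proof adapts the connector-path argument of Censor-Hillel, Ghaffari and Kuhn [14] to nonuniform sampling probabilities.

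**Theorem 3.** *There is a randomized polynomial-time algorithm that always returns a feasible solution for MCDSM, of expected size $O(\sqrt\delta\ln2k)\cdot opt$.*

*Proof.* Call $Z\subseteq V$ a *separator* if some $G_i-Z$ is disconnected. Every feasible set meets every separator. Otherwise it would lie in one component of $G_i-Z$ and fail to dominate another.

Minimize $\sum_vx_v$ over $x\in[0,1]^V$, subject to $\sum_{v\in Z}x_v\ge1$ for all separators $Z$. Minimum node cuts give a separation oracle, so an optimal $x$ can be found in polynomial time. It satisfies $\sum_vx_v\le opt$. Choose rationals $\rho_v$ with $\sqrt{x_v}\le\rho_v\le\min\{1,2\sqrt{x_v}\}$.

Start from the common dominating set $D_0$ found by CGA, for which $|D_0|\le(1+\ln(k\delta+k))\,opt$ by [1, 2]. In each of $\lceil14\ln k\rceil$ rounds, add every node $v$ independently with probability $\rho_v$. Finish with Lemma 1(ii).

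Let $S$ be the set at the start of a round. Suppose that $\kappa_i(S)\ge2$, and let $C$ be a component of $G_i[S]$. We claim that $C$ merges with another component with probability at least $1/7$.

A *connector* is a set of one or two nodes of $V\setminus S$ that forms the interior of a path in $G_i$ from $C$ to $S\setminus C$. Any $Z\subseteq V\setminus S$ that meets all connectors is a separator. To see this, suppose otherwise, and take a shortest path from $C$ to $S\setminus C$ in $G_i-Z$. If it had three or more interior nodes, the second of them would have a neighbor in $S$, giving a shorter path. Its interior is thus a connector that avoids $Z$, a contradiction.

Choose a maximal assignment of weights $y_P\ge0$ to the connectors, subject to $\sum_{P\ni v}y_P\le x_v$ for all $v\in V\setminus S$. The nodes with tight constraints meet all connectors, so their total $x$-weight is at least $1$. Hence $\sum_Py_P\ge1/2$. Scale the weights down so that equality holds, and discard connectors of weight zero.

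Write $\rho(P)=\prod_{v\in P}\rho_v$, and note that $\rho(P)\ge y_P$. Let $Y$ be the sum of $y_P/\rho(P)$ over the connectors whose nodes are all sampled. Then $\mathbb EY=1/2$. Separating disjoint pairs, equal pairs and pairs with one common node, we obtain

$$\mathbb EY^2=\sum_{P,P'}\frac{y_Py_{P'}}{\rho(P\cap P')}\le\frac14+\sum_P\frac{y_P^2}{\rho(P)}+\sum_{v:\rho_v>0}\frac{\bigl(\sum_{P\ni v}y_P\bigr)^2}{\rho_v}\le\frac14+\frac12+1.$$

The last step uses $\sum_{P\ni v}y_P\le x_v\le\rho_v$ and $|P|\le2$. Thus $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2\ge1/7$, which proves the claim.

No new components appear in a round. If $j$ components take part in mergers, their number falls by at least $j/2$. Each round therefore multiplies the expectation of $\kappa_i-1$ by at most $13/14$. After all rounds, the expectation of $\sum_i(\kappa_i-1)$ is at most $|D_0|$.

By the Cauchy–Schwarz inequality, the expected size of the output is at most

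$$3|D_0|+2\lceil14\ln k\rceil\sqrt{n\cdot opt}.$$

The theorem follows from $n\le(\delta+1)\,opt$. $\square$

For a single layer, Chlebík and Chlebíková [6] prove that there is an absolute constant $C$ such that, for all sufficiently large $\delta$, Minimum Connected Dominating Set is NP-hard to approximate within $\ln\delta-C\ln\ln\delta$ on graphs of maximum degree at most $\delta$. Combining this with Theorems 1 and 2 gives the main result.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there is $\delta_0$ such that the following holds for all $\delta\ge\delta_0$ and $k\ge1$. On networks with $k$ layers and maximum degree at most $\delta$, MCDSM has a deterministic polynomial-time approximation with ratio*

$$(1+\varepsilon)\max\{k,\ln\delta\}.$$

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has no polynomial-time approximation, even a randomized one, with ratio*

- (i) *$(1-\varepsilon)\max\{k,\ln\delta\}$, if $k\le\delta^{\varepsilon/4}$,*
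- (ii) *$\varepsilon\max\{k,\ln\delta\}$, if $k\le\delta^{1/2-\varepsilon}$, or*
- (iii) *$\delta^{1/2-\varepsilon}$, if $k\ge\sqrt\delta$.*

*Proof.* For $f(S)=\sum_i|N_i[S]|$, we have $\ln\alpha\le\ln\delta+\ln2k$. Apply Theorem 1 with $\varepsilon/2$. The additional terms are $O_\varepsilon(\ln2k)$, and they are absorbed once $\max\{k,\ln\delta\}$ is large.

Repeating a layer does not change the feasible sets, so every lower bound persists when $k$ increases. If $k\le\ln\delta$, parts (i) and (ii) therefore follow from [6]. If $k>\ln\delta$, part (i) follows from Theorem 2 with $\varepsilon/2$, which gives $t\ge(1-\varepsilon)k$. Part (ii) follows from Theorem 2 with $\varepsilon$, which gives $t\ge\varepsilon k$.

For (iii), apply Theorem 2 with $\varepsilon/2$ and $k_0=\lfloor\delta^{1/2-\varepsilon/2}\rfloor$ layers. Then $t\ge\varepsilon k_0/2\ge\delta^{1/2-\varepsilon}$ for large $\delta$. $\square$

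Under the same assumption, Theorem 3 and Theorem 4(iii) show that the best randomized ratio is $\delta^{1/2\pm o(1)}$ whenever $\sqrt\delta\le k\le\exp(\delta^{o(1)})$.

### 5.2 Minimum Resolving Connected Dominating Set in Multiplex Networks

Suppose that $D$ must also resolve every layer. That is, in each layer, every two distinct nodes must have different distances to some node of $D$. Following the potential used in [1], let $h_i(D)$ count the unordered pairs resolved by $D$ in $G_i$, and put

$$f(D)=\sum_{i=1}^k\bigl(|N_i[D]|+h_i(D)\bigr).$$

This coverage function satisfies Definition 1, and $\alpha\le kn^2$. For every fixed $\varepsilon>0$, Theorem 1 therefore gives ratio $(1+\varepsilon)\max\{k,2\ln n\}+O_\varepsilon(1)$. We do not claim that this ratio is optimal.

## 6 Conclusion

In this paper, we have given a greedy algorithm for connected domination in multiplex networks whose ratio is, to first order, the maximum of $k$ and $\ln\delta$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is the approximation threshold when $\delta\to\infty$ and $k\le\delta^{o(1)}$. In this range, connectivity turns the logarithmic dependence on $k$ into a linear one once $k$ exceeds $\ln\delta$.

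Three questions remain open: the optimal leading constant when $k=\delta^c$ for fixed $0<c<1/2$, the exact dependence on $k$ beyond $\sqrt\delta$, and whether the reduction in Theorem 2 can be made deterministic.
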